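# Tight conditional lower bounds for listing the extreme supported images of multiobjective shortest path, assignment and linear problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight set decomposition has one component for each of the $v$ extreme supported nondominated images. We determine which power of $v$ is needed to list these images when the number $p$ of objectives is fixed. Under the Strong Exponential Time Hypothesis (SETH), the answer is exactly $\lfloor p/2\rfloor$ for acyclic shortest path problems and for assignment problems. In particular, under SETH these problems admit polynomial delay if and only if $p\le 3$. Under the same hypothesis, the exponent for listing the neighbours of one weight set component is $\lfloor (p-1)/2\rfloor$ for $p\ge3$. The lower bounds concern explicit instances and are not restricted to algorithms based on scalarization. For bounded multiobjective linear programs we prove an unconditional equivalence: the exponent $\lfloor p/2\rfloor$ is optimal for all $p$ if and only if exhaustive search for circuit satisfiability cannot be improved by an exponential factor.

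**Keywords** Multiobjective optimization · Weight set decomposition · Polynomial delay · Output-sensitive complexity · Fine-grained complexity

## 1 Introduction

The weighted sum method combines $p$ objectives into one. Varying the weights produces the *extreme supported nondominated images*, and each of them is optimal on a polytope of weights, its *weight set component*. The number $v$ of these images can be superpolynomial even when every weighted sum problem is easy. Running times are therefore measured in terms of both $v$ and the input length.

For three objectives, Halffmann, Dietz, Przybylski, and Ruzika [18] compute the components one after another with $\mathcal O(v^2)$ weighted sum problems. Their analysis rests on the planarity of the adjacency graph of the components. They observe that planarity fails from four objectives on, and they leave the generalization open.

Without planarity, $v$ components can have $\Theta(v^{\lfloor p/2\rfloor})$ corners. An algorithm that sees the instance only through a weighted sum solver has to check these corners before it may stop. This observation does not apply to an algorithm that is given the graph or the cost matrices. Such an algorithm might use the structure of paths or matchings, or linear programming duality, to spend only polynomial time per image.

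We show that, under standard hypotheses, this structure does not help. A shortest path instance with few extreme supported images can hide a further image behind any one of a huge number of corners, and finding out whether it does so decides a satisfiability problem.

### 1.1 Related work

For two objectives, Dichotomic Search [1] can be implemented with polynomial delay, as shown by Bökler, Ehrgott, Morris, and Mutzel [5]. For three objectives, parametric search methods of Gusfield and of Fernández-Baca have running time bounds that are almost linear in $v$; see the survey [24, Sect. 3.3].

Methods for more objectives are due to Przybylski, Gandibleux, and Ehrgott [26] and to Özpeynirci and Köksalan [25]. Bökler and Mutzel [6] obtain output polynomial time for fixed $p$ if the weighted sum problem is tractable, and incremental polynomial time if its lexicographic version is. Bökler, Parragh, Sinnl, and Tricoire [7] prove a corresponding result for facets. The exponents of the output size in these results grow with $p$.

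Dobkin, Edelsbrunner, and Yap [13] show that the number of probes needed to identify a polytope is governed by its numbers of vertices and facets. This is the black box obstruction described above. We are not aware of a previous lower bound on the exponent of $v$, other than the trivial one, for an explicit tractable problem with a fixed number of objectives.

Capelli and Strozecki [8] separate the levels of incremental polynomial time under the Exponential Time Hypothesis. They use problems designed for this purpose, in which many trivial solutions accompany a hard one. Our reductions follow this pattern, but all solutions have to be vertices of one low-dimensional polyhedron. Mary [21] gives lower bounds for listing the minimal transversals of hypergraphs of bounded dimension. Disser and Skutella [12] encode hard problems in parametric flow computations.

Shortest path instances with superpolynomially many extreme supported images go back to Carstensen [9], with later versions by Mulmuley and Shah [23] and by Gajjar and Radhakrishnan [14]. Section 3.2 is a nonrecursive variant of their construction.

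### 1.2 Our contribution

Let $p\ge2$ be fixed, and let $\langle I\rangle$ be the binary encoding length of an instance.

1. Under SETH, the extreme supported nondominated images of acyclic shortest path problems and of assignment problems with $p\ge4$ objectives cannot be listed in time $v^{\lfloor p/2\rfloor-\varepsilon}\langle I\rangle^{o(\log\langle I\rangle)}$ for any $\varepsilon>0$ (Theorem 4.3). This excludes polynomial delay.
2. Under SETH and for $p\ge5$, the same holds for the neighbours of one component, with exponent $\lfloor(p-1)/2\rfloor$ (Corollary 4.4).
3. Both exponents are attained for every class of bounded problems whose weighted sum problem is solvable in polynomial time (Theorem 4.2). This part uses classical tools and shows that the lower bounds are tight.
4. For bounded linear programs, the optimal exponent of $v$ divided by $p$ converges to half the optimal exponent for circuit satisfiability (Theorem 4.6). This holds unconditionally, and it shows that for linear programs a hypothesis on satisfiability is necessary.

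Section 2 fixes notation. Section 3 develops three constructions, from which Sect. 4 derives the running time bounds. Section 5 concludes.

## 2 Preliminaries

We consider problems $\min\{Cx:x\in X\}$ with $p$ linear objectives, where $X$ is a nonempty bounded set given by rational linear constraints and possibly integrality conditions. Let $Y=\{Cx:x\in X\}$. Vectors are compared componentwise, and $\mathbf 1$ is the all-ones vector. For $S\subseteq\mathbb R^p$ put
$$S^+:=\operatorname{conv}S+\mathbb R^p_{\ge0}.$$
The set $Y_{ESN}$ of *extreme supported nondominated images* is the vertex set of $Y^+$, and $v:=|Y_{ESN}|$. See [2] for equivalent definitions.

The *weight set* is $\Lambda=\{\lambda\in\mathbb R^p_{\ge0}:\mathbf 1^\top\lambda=1\}$. With $\varphi(\lambda)=\min_{y\in Y}\lambda^\top y$, the *component* of $y$ is $\Lambda(y)=\{\lambda\in\Lambda:\lambda^\top y=\varphi(\lambda)\}$. Two images in $Y_{ESN}$ are *adjacent* if their components meet in dimension $p-2$.

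Let $\alpha_0$ be the smallest value of any single objective on $X$, minus one. The truncated lower image
$$D:=\{(\lambda,\alpha):\lambda\in\Lambda,\ \alpha_0\le\alpha\le\varphi(\lambda)\}$$
is a $p$-dimensional polytope. It has one facet above $\Lambda(y)$ for each $y\in Y_{ESN}$, and $p+1$ further facets [19, 26]. A weighted sum solver is a separation routine for $D$. We call a class of problems *tractable* if it has a weighted sum solver that is polynomial in the encoding lengths of the instance and of $\lambda$.

A *flag* of a $d$-dimensional polytope $K$ is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_i=i$. Put $F_{-1}=\emptyset$ and $F_d=K$. For each $i$, exactly one other face lies strictly between $F_{i-1}$ and $F_{i+1}$. Replacing $F_i$ by it is a *switch*, and any two flags are connected by switches. For background on polytopes see [29].

**Proposition 2.1** *For fixed $d\ge2$, a $d$-dimensional polytope with $k$ vertices has $\mathcal O(k^{\lfloor d/2\rfloor})$ flags.*

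**Proof** Pulling the vertices triangulates the boundary, and this triangulation is the boundary complex of a simplicial polytope with $k$ vertices. By the Upper Bound Theorem [22], it has $\mathcal O(k^{\lfloor d/2\rfloor})$ maximal simplices. Every flag contains a chain of simplices of the same dimensions, and this chain determines the flag. Each maximal simplex contains $d!$ such chains. □

**Proposition 2.2** (Grötschel, Lovász, and Schrijver [15, Chap. 6]) *Consider a nonempty rational polytope with a known bound on the encoding length of its vertices. Separation and linear optimization over it are polynomial time equivalent. Given either routine, one can compute in polynomial time a set of affinely independent vertices spanning its affine hull, and one of its facets. Such routines are then also available for each face with given affine hull, and for the polar with respect to a given rational interior point.*

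All algorithms are deterministic. The *$k$th delay* is the time between the $k$th output and the next output or termination, where the 0th output is the start. *Polynomial delay* means that all delays are $\langle I\rangle^{\mathcal O(1)}$.

The *Strong Exponential Time Hypothesis* [20] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be decided in time $\mathcal O(2^{(1-\varepsilon)n})$.

Let $\sigma^*\in[0,1]$ be the infimum of all $\sigma\ge 0$ such that satisfiability of Boolean circuits with $n$ inputs and $G$ gates of fan-in at most two can be decided in time $2^{\sigma n}(n+G)^{\mathcal O(1)}$. SETH implies $\sigma^*=1$.

## 3 Foundations

Our instances have $2q$ objectives, grouped into $q\ge2$ pairs. The $n$ variables of a satisfiability problem are divided into $q$ groups. Each pair of objectives carries a polygon with about $2^{n/q}$ vertices, which represents the assignments of one group. We need three constructions:

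- a way to combine the polygons so that their numbers of vertices add up, while every tuple of assignments is tested (Sect. 3.1),
- a small graph whose optimal paths spell out assignments (Sect. 3.2),
- a small linear program with the same property (Sect. 3.3).

### 3.1 Hiding an image

Let $M\ge1$ and $0<\eta\le1$. Let $\emptyset\ne A\subseteq[0,M]^2$ and $T\subseteq(\mathbb R^2_{\ge0})^q$ be finite sets or polytopes. For $a\in\mathbb R^2$, let $\iota_i(a)\in(\mathbb R^2)^q$ have $q(a+M\mathbf 1)$ as its $i$th pair and zeros elsewhere. Define
$$Y(A,T):=\iota_1(A)\cup\dots\cup\iota_q(A)\cup(T+M\mathbf 1).$$

**Definition 3.1** A vector $b=(b^1,\dots,b^q)\in T$ is *exposed* if $b^i\notin A^+$ for all $i$. It is *covered* if $b^i+\eta\mathbf 1\in A^+$ for all $i$ and $b^j-2q\eta\mathbf 1\in A^+$ for at least one $j$.

**Lemma 3.2** (Hiding Lemma) *Let $\operatorname{conv}A$ have at most $N_A$ vertices.*

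1. *If every vector in $T$ is covered, then $Y(A,T)^+$ has at most $qN_A$ vertices, and each has a zero coordinate.*
2. *If some vector in $T$ is exposed, then $Y(A,T)^+$ has a vertex all of whose coordinates are positive.*

**Proof** 1. Let $b$ be covered, with index $j$. Choose $a^1,\dots,a^q\in\operatorname{conv}A$ with $b^i\ge a^i-\eta\mathbf 1$ for $i\ne j$ and $b^j\ge a^j+2q\eta\mathbf 1$. The coordinates of $a^i+M\mathbf 1$ lie in $[M,2M]$, so
$$b^i+M\mathbf 1\ge\Big(1-\frac\eta M\Big)(a^i+M\mathbf 1)\quad(i\ne j),\qquad b^j+M\mathbf 1\ge\Big(1+\frac{q\eta}M\Big)(a^j+M\mathbf 1).$$
Thus $b+M\mathbf 1\ge\sum_i\theta_i\iota_i(a^i)$ with $\theta_i\ge0$ and $\sum_i\theta_i=1+\eta/(qM)$. As the vectors $\iota_i(a^i)$ are nonnegative, we may scale the $\theta_i$ down to sum one. Hence $Y(A,T)^+=(\bigcup_i\iota_i(A))^+$, which gives the claim.

2. Let $b$ be exposed. Separating $b^i$ from $A^+$ gives a nonzero $\mu^i\ge0$ with $(\mu^i)^\top b^i<\min_{a\in A}(\mu^i)^\top a$. Scale $\mu^i$ so that $\min_{a\in A}q(\mu^i)^\top(a+M\mathbf 1)=1$. The functional $(\mu^1,\dots,\mu^q)$ is at least $1$ on every $\iota_i(A)$ and less than $1$ at $b+M\mathbf 1$. A vertex of $Y(A,T)^+$ minimizing it therefore lies in $T+M\mathbf 1$. □

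### 3.2 Digits along a path

Fix integers $B\ge1$ and $W\ge2$. For $x\in\{0,\dots,W-1\}^B$ put
$$c_j=W^{B-j},\qquad \operatorname{val}(x)=\sum_{j=1}^Bc_jx_j.$$
A *position* is an integer $t$ with $1\le t<2^B$. It has *level* $\ell(t)=j$ if $2^{j-1}$ is the largest power of two dividing $t$. A *word* $z$ assigns a digit $z_t\in\{0,\dots,W-1\}$ to every position. The word $z^x$ is given by $z^x_t=x_{\ell(t)}$.

Let $K_j=(4(2W)^B)^{B-j}$ for $j\le B$, and $K_{B+1}=0$. Put $\kappa(t)=K_{\ell(t)}$ and $\kappa(0)=\kappa(2^B)=0$. For a position $t$ of level $j$, define
$$\gamma_t=\kappa(t-2^{j-1})-\kappa(t+2^{j-1}).$$
The numbers $t\pm2^{j-1}$ are consecutive multiples of $2^j$. This gives a bound and a telescoping identity:
$$|\gamma_t|\le K_{\ell(t)+1},\qquad\sum_{t>s,\ \ell(t)=j}\gamma_t=\kappa(s)\quad\text{if }\ell(s)>j.\tag{1}$$
With the prefix sums $h_t=\sum_{s<t}z_s$, set
$$u(z)=\sum_t\kappa(t)z_t,\qquad w(z)=\sum_tc_{\ell(t)}z_t\big(\kappa(t)(z_t+1)+2\gamma_th_t\big).$$

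**Proposition 3.3** *For every $x$, the word $z^x$ is the unique minimizer of the integer-valued function $w(z)-(2\operatorname{val}(x)+1)u(z)$.*

**Proof** Let $z\ne z^x$. Among the positions where the two words differ, choose $s$ with smallest level $m$. As a function of $\zeta=z_s$ alone, the objective is, up to a constant,
$$K_m\big(c_m\zeta(\zeta+1)-(2\operatorname{val}(x)+1)\zeta\big)+2\zeta\Big(\gamma_sc_mh_s+\sum_{t>s}\gamma_tc_{\ell(t)}z_t\Big).$$
By (1) and the choice of $m$, the terms with $\ell(t)<m$ in the last sum add up to $K_m\sum_{j<m}c_jx_j$. Let $E$ be the rest of the last bracket, and let $r=\sum_{j>m}c_jx_j\in[0,c_m-1]$. The expression becomes
$$K_m\big(c_m\zeta(\zeta+1)-(2c_mx_m+2r+1)\zeta\big)+2E\zeta.$$
Again by (1), $|E|\le K_{m+1}c_m2^BW\le K_m/4$.

The step from $\zeta-1$ to $\zeta$ changes the first bracket by $2c_m(\zeta-x_m)-2r-1$. This is at most $-1$ for $\zeta\le x_m$ and at least $1$ for $\zeta>x_m$. Moving $z_s$ one step towards $x_m$ therefore strictly decreases the objective. □

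Words are paths in the following *word graph*. Its nodes are a sink and the pairs $(t,h)$ with $1\le t\le2^B$ and $0\le h\le(t-1)(W-1)$. The source is $(1,0)$. For every position $t$ and digit $\zeta$, an arc leads from $(t,h)$ to $(t+1,h+\zeta)$. Arcs of cost zero join the last layer to the sink. Each layer has at most
$$H:=2^BW$$
nodes.

The $t$th summands of $-u$ and $w$ depend only on $t$, $h_t$, and $z_t$, so they can serve as arc costs. Adding one constant vector to all arcs makes these costs nonnegative. The path of $z$ then has cost
$$f(z)=(-u(z),w(z))+\text{const}.$$
With $\mu^x=(2\operatorname{val}(x)+1,\,1)$, Proposition 3.3 says
$$(\mu^x)^\top f(z)\ge(\mu^x)^\top f(z^x)+1\qquad\text{for }z\ne z^x.\tag{2}$$

We also need an upper bound on the number of vertices. The argument is Gusfield's [16].

**Proposition 3.4** *Let $\mathcal Z$ be the set of words with prescribed digits at some, possibly no, positions. Then $\operatorname{conv}f(\mathcal Z)$ has at most $(2H)^B$ vertices.*

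**Proof** Delete the arcs of forbidden digits. For two nodes that are $2^j$ layers apart, consider the convex hull of the costs of all paths between them. Let $N_j$ be the largest number of vertices of such a hull, so that $N_0\le1$. Splitting at the middle layer writes the hull as the convex hull of at most $H$ Minkowski sums of two polygons. A planar Minkowski sum has at most as many vertices as its summands together. Thus $N_j\le2HN_{j-1}$, and source and sink are $2^B$ layers apart. □

### 3.3 Digits in a linear program

The next construction uses reflections, as in Ben-Tal and Nemirovski [4], applied to the parabola, as in Yarotsky [28].

Let $N=2^B$ and $0\le\delta<1/2$. The polytope $P(\delta)$ is given by
$$|r_0-\tfrac12|\le\delta,\qquad r_j^++r_j^-=r_{j-1},\qquad r_j=2^{j-1}+r_j^+-r_j^-,\qquad r_j^\pm\ge0$$
for $j=1,\dots,B$. On $P(\delta)$, we use the affine functions
$$u=r_B,\qquad w=r_0-\tfrac14+\delta^2+\sum_{j=1}^B(2^jr_j-4^{j-1}).$$
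Let $\mathcal H=\{\frac12,\frac32,\dots,N-\frac12\}$, and let $g_\delta$ be the piecewise linear interpolation of $u^2$ at the points $h\pm\delta$ with $h\in\mathcal H$.

**Proposition 3.5** *On $P(\delta)$ we have $r_j\ge\frac12-\delta$ for all $j$, and*
$$w-u^2=\delta^2-(r_0-\tfrac12)^2+4\sum_jr_j^+r_j^-.\tag{3}$$
*The image of $P(\delta)$ under $(u,w)$ is the convex hull of the points $(h\pm\delta,(h\pm\delta)^2)$, $h\in\mathcal H$.*

**Proof** Induction gives $\frac12-\delta\le r_j\le2^j-\frac12+\delta$. Summing the identities $(r_j-2^{j-1})^2=r_{j-1}^2-4r_j^+r_j^-$ gives (3).

Since $r_{j-1}>0$, at most one of $r_j^+$ and $r_j^-$ vanishes. Hence the vertices of $P(\delta)$ are the points with $r_0=\frac12\pm\delta$ and $r_j=2^{j-1}\pm r_{j-1}$ for all $j$. By induction, $u$ takes exactly the values $h\pm\delta$ at these points, and (3) gives $w=u^2$ there. □

The function $g_\delta$ is increasing, with slopes at most $2N$. If $u\in[\frac12,N-\frac12]$ has distance $s$ from $\mathcal H$, then $g_0(u)=u^2+s(1-s)$ and
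$$g_\delta(u)=\begin{cases}u^2+\delta^2-s^2,&s\le\delta,\\ g_0(u)-\delta(1-\delta),&s\ge\delta.\end{cases}\tag{4}$$

## 4 Algorithm and lower bounds

### 4.1 Presentation of the algorithm and correctness

The upper bound comes from gift wrapping [10] on flags, with an optimization routine in place of a list of points. The work done so far can always be charged to the vertices found so far.

---

**Algorithm 1** Flag Search

**Require:** An optimization routine for a rational $d$-dimensional polytope $K\subseteq\mathbb R^d$, and a bound $L$ on the encoding length of its vertices.

**Ensure:** All vertices of $K$ are output.

1. Compute and output a set $S$ of $d+1$ affinely independent vertices.
2. Compute one flag by repeatedly taking a facet.
3. Run a graph search from this flag along switches, storing all flags that are met.
4. Before storing a flag, compute vertices spanning the affine hull of each of its faces. Output those that are not in $S$, and add them to $S$.

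---

**Lemma 4.1** *Let $d\ge2$ be fixed. Algorithm 1 lists all vertices of $K$. At any moment at which $k$ vertices have been output, it has used at most $(k+1)^{\lfloor d/2\rfloor}L^{\mathcal O(1)}$ operations and calls.*

**Proof** We represent a face by its affine hull in reduced echelon form, and first show that a switch takes polynomial time. For $i=0$, it amounts to finding the other end of the edge $F_1$.

For $i\ge1$, map $\operatorname{aff}F_{i+1}$ affinely onto $\mathbb R^2$ so that $\operatorname{aff}F_{i-1}$ is the preimage of $0$. The image of $F_{i+1}$ is a polygon with vertex $0$. The two faces between $F_{i-1}$ and $F_{i+1}$ are the preimages of its two edges at $0$. The inner normals of these edges span the cone of linear functionals that are nonnegative on the polygon. Optimization over $F_{i+1}$ is a separation routine for this cone. By Proposition 2.2, we find its two extreme rays by optimizing over its intersections with the four sides of $[-1,1]^2$.

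The search meets all flags and hence all vertices. Each stored flag causes $L^{\mathcal O(1)}$ work, including dictionary operations.

For a stored flag, Step 4 ensures that $F_i\cap\operatorname{conv}S$ is a face of $\operatorname{conv}S$ with the same affine hull as $F_i$. Distinct stored flags therefore give distinct flags of $\operatorname{conv}S$. Proposition 2.1 bounds their number. □

**Theorem 4.2** *For a tractable class and fixed $p\ge2$, the set $Y_{ESN}$ can be listed in total time $v^{\lfloor p/2\rfloor}\langle I\rangle^{\mathcal O(1)}$, with $k$th delay $(k+1)^{\lfloor p/2\rfloor-1}\langle I\rangle^{\mathcal O(1)}$.*

*For $p\ge3$, the $v_y$ images adjacent to a given $y\in Y_{ESN}$ can be listed in total time $(v_y+1)^{\lfloor(p-1)/2\rfloor}\langle I\rangle^{\mathcal O(1)}$, with $k$th delay $(k+1)^{\lfloor(p-1)/2\rfloor-1}\langle I\rangle^{\mathcal O(1)}$.*

**Proof** The images in $Y_{ESN}$ have polynomial encoding length. Apply Lemma 4.1 to the polar of $D$ with respect to $(\mathbf 1/p,\alpha_0+\frac12)$. This lists the facets of $D$. All but $p+1$ of them have the form $\alpha=\lambda^\top y$, from which $y$ is read off.

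For the second claim, apply the lemma to the polar of $\Lambda(y)$ with respect to the barycentre of $p$ affinely independent vertices. At most $p$ facets of $\Lambda(y)$ lie on the boundary of $\Lambda$. Every other facet lifts to a ridge of $D$. One switch yields the second facet of $D$ through this ridge, and thus the adjacent image.

The delay bounds follow by buffering the outputs in a queue and releasing them according to the time bound of Lemma 4.1, as in [8, Proposition 12]. □

### 4.2 Shortest path and assignment problems

**Theorem 4.3** *Assume SETH, and fix $p\ge4$ and $0\le\beta<\lfloor p/2\rfloor$. No algorithm lists $Y_{ESN}$ in time $v^\beta\langle I\rangle^{o(\log\langle I\rangle)}$ for the $p$-objective shortest path problem in acyclic digraphs with nonnegative integer costs. The same holds for the $p$-objective assignment problem.*

**Proof** Appending a zero objective does not change the problem, so let $p=2q$. Choose rationals $\tau,\varepsilon>0$ with
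$$\beta(1/q+\tau^2)<1-2\varepsilon.$$
Fix any $k$, and take a $k$-CNF formula with $n$ variables and $R\ge1$ distinct clauses, so that $R=n^{\mathcal O(1)}$. Put
$$B=\lceil\tau\sqrt n\rceil,\qquad W=2^{\lceil n/(qB)\rceil}.$$
After adding unused variables, we identify truth assignments with tuples $(x^1,\dots,x^q)$, where $x^i\in\{0,\dots,W-1\}^B$. Each variable is one bit of one digit $x^i_j$. Note that $H=2^{\mathcal O(\sqrt n)}$.

A *bundle* is a tuple $Z=(z^{(1)},\dots,z^{(R)})$ of words, one for each clause. It is *consistent* if it equals $Z^x=(z^x,\dots,z^x)$ for some $x$. Thus a bundle is inconsistent exactly if two of its entries, possibly in different words, have the same level and different digits. Put $F(Z)=5qW^B\sum_rf(z^{(r)})$ and
$$A=\{F(Z):Z\text{ inconsistent}\}\ \cup\ \{F(Z)+(2q+1)\mathbf 1:Z\text{ arbitrary}\}.$$

Given bundles $Z_1,\dots,Z_q$, their *$r$th reading* is the truth assignment in which $x^i_j$ is the digit at position $2^{j-1}$ of the $r$th word of $Z_i$. The tuple is *accepted* if, for every $r$, the $r$th reading satisfies the $r$th clause. Put
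$$T=\{(F(Z_1),\dots,F(Z_q))+2q\mathbf 1:(Z_1,\dots,Z_q)\text{ accepted}\}.$$
Let $\eta=1$, and let the integer $M\ge1$ be an upper bound on the coordinates of $A$, obtained from the largest arc cost of the word graph. We prove four claims.

**Claim 1:** *If the formula is satisfiable, some vector of $T$ is exposed. Otherwise, all vectors of $T$ are covered.*

For a satisfying assignment, the tuple $(Z^{x^1},\dots,Z^{x^q})$ is accepted. We show that $F(Z^x)+2q\mathbf 1\notin A^+$ for every $x$. Put $\nu=\mathbf 1^\top\mu^x$, so that $0<\nu\le2W^B$. Under the functional $\mu^x$, this point exceeds $F(Z^x)$ by $2q\nu$. By (2), points in the first part of $A$ exceed $F(Z^x)$ by at least $5qW^B>2q\nu$. Points in the second part exceed it by at least $(2q+1)\nu$. Hence the vector is exposed.

If the formula is unsatisfiable, every accepted tuple contains an inconsistent bundle $Z_j$. Otherwise all readings would coincide and would satisfy all clauses. The corresponding $b\in T$ has $b^j-2q\mathbf 1\in A$, and $b^i+\mathbf 1\in A$ for all $i$.

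**Claim 2:** *The polygon $\operatorname{conv}A$ has at most $2^{n/q+\tau^2n+\mathcal O(\sqrt n)}$ vertices.*

The inconsistent bundles form a union of at most $(RH)^2$ families, each obtained by prescribing two entries. The set of all bundles is one more family. Within a family, the $R$ words vary independently. By Proposition 3.4, the convex hull of its image is a Minkowski sum with at most $R(2H)^B$ vertices. Finally, $(2H)^B\le2^{B^2+2B+n/q}$.

**Claim 3:** *An acyclic shortest path instance with image set $Y(A,T)$ can be constructed in time $2^{\mathcal O(\sqrt n)}$.*

We join several graphs in parallel between a source and a sink. Constant cost vectors are placed on initial arcs.

For each $i$ and each family in Claim 2, concatenate $R$ word graphs and delete the arcs of forbidden digits. Multiply the costs by $5q^2W^B$ and assign them to the $i$th pair of objectives. Together, these graphs realize $\iota_i(A)$.

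For $T+M\mathbf 1$, concatenate $R$ rounds. Round $r$ consists of $q$ word graphs in series. The $i$th of them represents the $r$th word of $Z_i$, and its costs, multiplied by $5qW^B$, go to the $i$th pair. Duplicate the nodes of the round to store one bit. This bit records whether a digit read so far, at a position $2^{j-1}$, makes a literal of clause $r$ true. The round starts with bit $0$ and can be left only with bit $1$. The paths through all rounds are then exactly the accepted tuples.

The number of arcs is polynomial in $R$ and $H$. All costs are nonnegative integers with $n^{\mathcal O(1)}$ bits.

**Claim 4:** *An assignment instance with the same polyhedron $Y^+$ can be constructed within the same time bound.*

This is the standard reduction. Subdivide parallel arcs. Take a row for each node except the sink, and a column for each node except the source. The entry of an arc gets the cost of that arc, and the diagonal entry of an inner node gets cost zero. Since the graph is acyclic, assignments using only these entries correspond to source–sink paths. Every other entry gets, in each objective, a cost larger than that of any path. Assignments using such entries are dominated.

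Now run the hypothetical algorithm for $2^{(1-\varepsilon)n}$ steps. Suppose the formula is unsatisfiable. By Lemma 3.2 and Claims 1 and 2, the algorithm needs time at most
$$2^{\beta(1/q+\tau^2)n+o(n)},$$
because $\langle I\rangle^{o(\log\langle I\rangle)}=2^{o(n)}$. For large $n$ it therefore terminates, and each of its outputs has a zero coordinate.

If the formula is satisfiable, the algorithm either exceeds the time limit or outputs an image with only positive coordinates. We have thus decided $k$-SAT in time $\mathcal O(2^{(1-\varepsilon/2)n})$, where $\varepsilon$ does not depend on $k$. This contradicts SETH. □

A distinctive feature of the method in [18] is that it can compute a single component. For this task, the threshold moves up by one objective.

**Corollary 4.4** *Assume SETH, and fix $p\ge5$ and $0\le\beta<\lfloor(p-1)/2\rfloor$. For the problems in Theorem 4.3, the images adjacent to a given $y\in Y_{ESN}$ cannot be listed in time $(v_y+1)^\beta\langle I\rangle^{o(\log\langle I\rangle)}$.*

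**Proof** Take the graph constructed above for $p-1$ objectives. Its image set $Y'$ consists of nonzero nonnegative vectors. Append a zero objective, and add a source–sink arc of cost $y=(0,\dots,0,1)$. The extreme supported nondominated images are now $y$ and the vectors $(y',0)$ with $y'\in Y'_{ESN}$.

Each $y'\in Y'_{ESN}$ is the unique optimum in $Y'$ for an open cone of positive weights $\lambda'$. The weights $(\lambda',(\lambda')^\top y')$, after normalization, form a $(p-2)$-dimensional subset of $\Lambda(y)\cap\Lambda((y',0))$. Listing the neighbours of $y$ therefore lists $Y'_{ESN}$, and the proof of Theorem 4.3 applies. □

Both problem classes are tractable. Combining these bounds with Theorem 4.2 gives the following dichotomy.

**Corollary 4.5** *Assume SETH. For acyclic shortest path and assignment problems, $Y_{ESN}$ can be listed with polynomial delay for $p\in\{2,3\}$ and for no $p\ge4$. The neighbours of a given image can be listed with polynomial delay for $p\in\{3,4\}$ and for no $p\ge5$.*

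### 4.3 Linear programs

Let $\beta(p)$ be the infimum of all $\beta$ such that $Y_{ESN}$ can be listed in time $v^\beta\langle I\rangle^{\mathcal O(1)}$ for $p$-objective linear programs with nonempty bounded feasible set.

**Theorem 4.6** *For every $p\ge2$,*
$$\sigma^*\lfloor p/2\rfloor\le\beta(p)\le\lfloor p/2\rfloor.$$
*Moreover, $\lim_{p\to\infty}\beta(p)/p=\sigma^*/2$. In particular, $\beta(p)=\lfloor p/2\rfloor$ holds for all $p\ge2$ if and only if $\sigma^*=1$.*

**Proof** The inequality $\beta(p)\le\lfloor p/2\rfloor$ is Theorem 4.2. The remaining statements follow from two claims.

**Claim 1:** *$\beta(p)\ge\sigma^*\lfloor p/2\rfloor$.*

The objectives $(N-u,w)$ on $P(0)$ have $2^B$ extreme supported images, so $\beta(p)\ge1$. It remains to treat $p=2q\ge4$.

Take a circuit with $n=qB$ inputs, padding if necessary. By De Morgan's laws, we may assume that it consists of $G$ binary AND and OR gates applied to literals. Take $q$ copies of $P(0)$, and associate each input $\xi$ with one pair $(r_j^+,r_j^-)$ of one copy. Add a variable in $[0,1]$ for each literal and each gate, with these constraints:

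- the literal $\xi$ is at most $2r_j^+$, and the literal $\neg\xi$ is at most $2r_j^-$;
- an AND gate is at most each of its inputs, and an OR gate is at most their sum;
- the output equals $1$.

Let $T$ be the image of this polytope under the map whose $i$th pair is $(N-u,w)$ of the $i$th copy. Let $A$ be the image of $P(\delta)$ under $(N-u,w)$, where
$$\delta=\frac{2^{-G-1}}{12qN},\qquad\eta=\delta^2,\qquad M=N^2.$$

Suppose the circuit has a satisfying assignment. Put $r_j^-=0$ for true inputs and $r_j^+=0$ for false inputs. Since $r_{j-1}\ge\frac12$, the truth values of the literals and gates are feasible. Every pair of the resulting vector has the form $(N-h,h^2)$ with $h\in\mathcal H$. It lies outside $A^+$, because $g_\delta$ is increasing and $g_\delta(h)=h^2+\delta^2$. The vector is therefore exposed.

Suppose instead that the circuit is unsatisfiable, and take any feasible point. Every copy satisfies $w\ge g_0(u)\ge g_\delta(u)-\eta$ by (4). This is the first condition for being covered.

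Declare an input true if $r_j^+>r_j^-$, and let $m$ be the largest value of $\min(r_j^+,r_j^-)$ over all inputs. False literals have value at most $2m$. By induction along the circuit, false gates have value at most $2^{G+1}m$. The output is false and has value $1$, so $m\ge2^{-G-1}$.

Since $\max(r_j^+,r_j^-)\ge\frac14$, identity (3) gives $w-u^2\ge2^{-G-1}$ in some copy. In this copy, both cases of (4) yield $w\ge g_\delta(u)+\delta/2$. Our choice of $\delta$ ensures $(2N+1)2q\eta\le\delta/2$. Hence $u+2q\eta$ lies in the domain of $g_\delta$, and
$$w-2q\eta\ge g_\delta(u)+2N\cdot2q\eta\ge g_\delta(u+2q\eta).$$
Thus $(N-u,w)-2q\eta\mathbf 1\in A^+$, and the vector is covered.

The set $\operatorname{conv}Y(A,T)$ is the image set of a bounded linear program of polynomial size, by Balas' construction [3]. Write each of the $q+1$ systems with explicit bounds on its variables. Multiply its constant terms, including those in the objectives, by a new variable $\theta_i\ge0$. Require $\sum_i\theta_i=1$ and add up the objectives. This remains correct if $T$ is empty.

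By Lemma 3.2, an unsatisfiable circuit gives $v\le2qN$. As in Theorem 4.3, running a listing algorithm of exponent $\beta$ with a time limit decides satisfiability in time $2^{\beta n/q}(n+G)^{\mathcal O(1)}$. Hence $\sigma^*\le\beta/q$.

**Claim 2:** *For every $\sigma>\sigma^*$, there is a constant $c_\sigma$ such that $\beta(p)\le\sigma\lfloor p/2\rfloor+c_\sigma$ for all $p$.*

Maintain a nonempty set $S\subseteq Y_{ESN}$, starting with a lexicographic optimum. The polytope
$$D_S=\{(\lambda,\alpha):\lambda\in\Lambda,\ \alpha_0\le\alpha\le\lambda^\top y\text{ for all }y\in S\}$$
contains $D$ and is given by $m=|S|+p+1$ inequalities. If all its vertices satisfy $\alpha\le\varphi(\lambda)$, then $D_S=D$ and $S=Y_{ESN}$. If a vertex violates this inequality, then minimizing $(\lambda^\top y,y_1,\dots,y_p)$ lexicographically gives a new element of $Y_{ESN}$. It remains to search for a violating vertex.

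Apply the usual lexicographic perturbation: relax the $i$th inequality by $\epsilon^i$, for a sufficiently small $\epsilon>0$ of polynomial encoding length. The perturbed polytope is simple. The $p$ inequalities tight at one of its vertices determine a vertex of $D_S$, and all vertices of $D_S$ arise in this way.

We now use the argument from Seidel's proof of the asymptotic Upper Bound Theorem [27]. At a vertex of a simple $p$-dimensional polytope, there are $\lceil p/2\rceil$ edges that are all lexicographically increasing or all decreasing. They span a face defined by $\lfloor p/2\rfloor$ tight inequalities, and the vertex is the lexicographic minimum or maximum of this face. Hence every vertex has a name of
$$\lfloor p/2\rfloor\lceil\log_2m\rceil+1$$
bits.

Given a name, linear programming recovers the corresponding vertex $(\lambda,\alpha)$ of $D_S$ and tests whether $\alpha>\varphi(\lambda)$. Invalid names are rejected. This computation can be turned into a circuit in time $(m\langle I\rangle)^c$, where $c$ is an absolute constant, because linear programming is polynomial in variable dimension.

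Fixing the input bits one at a time, the satisfiability algorithm of exponent $\sigma$ finds an accepted name or shows that none exists. We need $v$ such searches. The total time is $v^{\sigma\lfloor p/2\rfloor+c_\sigma}\langle I\rangle^{\mathcal O(1)}$, with $c_\sigma$ independent of $p$. □

### 4.4 Illustrative example

For $B=2$, a word has three positions, of levels $1,2,1$, and $(\gamma_1,\gamma_2,\gamma_3)=(-1,0,1)$. The large factor $K_1$ forces $z_1=z_3=x_1$. The terms containing $z_2$ in Proposition 3.3 are then
$$z_2(z_2+1)+2Wx_1z_2-(2Wx_1+2x_2+1)z_2=z_2^2-2x_2z_2.$$
The third position thus cancels the leading digit, which lets the second position find $x_2$. The graph stores only a sum of digits.

To see the geometry of Sect. 3.1, let $q=2$, $M=4$, and $A=\{(0,4),(1,1),(4,0)\}$. Then $\iota_1(A)$ consists of $(8,16,0,0)$, $(10,10,0,0)$, and $(16,8,0,0)$, and $\iota_2(A)$ is symmetric.

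The point $(2,0)$ lies outside $A^+$. Using it in both pairs gives the image $(6,4,6,4)$. Under the weight $(1,3,1,3)/8$, this image has value $4.5$, while the six others have value at least $5$.

Using the interior point $(2,2)$ in the second pair gives $(6,4,6,6)$ instead. This image is dominated by $0.4\,(10,10,0,0)+0.6\,(0,0,10,10)$ and creates no component.

### 4.5 Comparison with the literature

The bound of $\mathcal O(v^2)$ weighted sum problems in [18] concerns three objectives. Theorem 4.2 attains exponent one there, and exponent two for four and five objectives. It relies on the ellipsoid method and is not meant to compete in practice. By Theorem 4.3, under SETH no generalization can keep a running time of $v^2\langle I\rangle^{\mathcal O(1)}$ for $p\ge6$. This holds even for the assignment problem, which is used in the experiments of [6, 18, 25, 26]. The growth of the exponent with $p$ in [6] is thus unavoidable under SETH.

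If all corners of all components must be written down, a lower bound of order $v^{\lfloor p/2\rfloor}$ follows from the size of the output. Our bounds apply when only the $v$ images are requested. In contrast to probing bounds [13], they allow the algorithm to read the whole instance.

For shortest paths, the factor $\langle I\rangle^{o(\log\langle I\rangle)}$ in Theorem 4.3 is best possible. Chillara, Gajjar, and Raja [11] show that $v\le\langle I\rangle^{\mathcal O(\log\langle I\rangle)}$ for fixed $p$; see also [17]. By Theorem 4.2, the whole problem can therefore be solved in time $\langle I\rangle^{\mathcal O(\log\langle I\rangle)}$.

Finally, under SETH, shortest path problems with $2,4,6,\dots$ objectives have incremental time exponents exactly $1,2,3,\dots$. A single classical problem thus realizes every integer level of the hierarchy studied in [8].

## 5 Conclusion

Under SETH, the loss of planarity between three and four objectives is a barrier for all algorithms. It ends polynomial delay for shortest path and assignment problems, and every two further objectives cost another factor of $v$. For bounded linear programs, the optimality of these exponents for all $p$ is equivalent to $\sigma^*=1$.

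Two questions remain. The first is whether this equivalence holds for each fixed $p\ge4$, since the additive constant in the proof of Theorem 4.6 gives the converse only for large $p$. The second is whether polynomial delay for four objectives can be excluded under the weaker Exponential Time Hypothesis.
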